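# An Exponential Curse of Attention: Why SGD Fails to Teach Transformers Linear Forecasting Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers often lose to a single linear layer in time series forecasting (TSF). Existing theory mostly explains this with simplified models that cannot represent the linear forecast, whereas a full transformer can. We prove that training itself can be the obstacle. Consider a softmax transformer of any fixed depth, with any width and number of heads, smooth MLPs, normalization, and $D$ fixed rotary or sinusoidal frequencies. On a window of length $d$, there are explicit *linear* forecasting rules on which plain SGD, applied to all weights, needs $\exp(d^{\Omega(1/D)})$ steps to improve noticeably on the last-value forecast. A linear model learns the same rules in polynomial time with the same step sizes, and one attention layer can represent them. The hard rules fill a subspace of dimension $(1-o(1))d$, include smooth seasonal filters at all but a vanishing fraction of frequencies, and occur in stationary Gaussian series. On Gaussian data, the trained transformer misses almost every turning point. The result also covers causal masks when the inputs are quantized. For fixed depth, the exponent $1/D$ is optimal up to a constant factor.

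## 1 Introduction

The transformer [VSP+17] is the default architecture for sequence data, and it has been widely adapted to forecasting. Zeng, Chen, Zhang and Xu [ZCZX23] found that one linear layer beats many of these adaptations on standard benchmarks.

Ke, Liang, Shi, Song and Yang [KLS+24] began the theoretical study of this gap. They argue that neither width, data nor training time lets attention predict sign changes in state space data, although a linear model can. Their network has one attention layer and no positional encoding, and it is analyzed in the kernel regime. Such a network cannot express a general linear rule. A transformer with positional encodings can, so the main question remains:

> *Can a full transformer, with all weights trained, fail to learn a linear forecast that it is able to represent?*

We show that it can, for exponentially long. The argument has two steps.

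First, we study the **linear response** $g_j=\mathbb E[x_jf(x)]$ of a transformer $f$. Every fixed set of frequencies has a near-period $s$. We prove that the $k$-th differences of $g$ with step $s$ decay exponentially in $k$, even for polynomially large weights. Many linear filters are therefore almost exactly orthogonal to all such transformers.

Second, SGD could in principle escape this bound by growing the weights. We prove that it does not: on these targets it moves only $O(\sqrt{\log T})$ in $T$ steps, up to a factor set by the initialization. This step uses no linearization, projection or added noise.

Our contributions are as follows.

- **An exponential lower bound.** SGD on a deep transformer needs $\exp(d^{\Omega(1/D)})$ steps on explicit linear targets (Theorem 5.4 and Proposition 5.3). Some filters with only $k+1$ nonzero coefficients already need $d^{\Omega(k/D)}$ steps.
- **A separation from linear models.** The transformer settles on the last-value forecast and fails the sign-inconsistent test of [KLS+24]. A linear model succeeds in polynomial time, and the transformer could have represented the answer (Section 6).
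- **A design condition.** With suitable frequencies, $\exp(O(d^{1/D}\log d))$ steps suffice. At fixed depth, learning all linear rules in polynomial time requires $D=\Omega(\log d/\log\log d)$ and is possible with $D=\lceil\log_2 d\rceil$ (Section 7.2).

## 2 Related Work

**Time Series Forecasting.** Zhou, Wang, Goel and Zhang [ZWGZ25] show that linear self-attention trails the best linear forecast on autoregressive data, by a gap that vanishes with the context length. Cole, Zhao, Lu and Zhang [CZLZ25] prove approximation lower bounds for one-layer transformers on linear dynamical systems. Both results concern representation. Andreoletti [And26] studies forecast collapse when the optimal forecast is itself trivial. In our tasks the optimal forecast is informative, representable and easy to estimate.

**Lower Bounds for Gradient Methods.** Most lower bounds concern targets, such as parities, that are hard for statistical queries, and they assume perturbed gradients [SSS17, AS20]. Small initial correlation with the target is a known obstruction to noisy gradient descent [ACHM22]. For unmodified SGD, Abbe and Boix-Adserà [AB22] use symmetry and a cryptographic assumption, and Barzilai and Shamir [BS26] treat periodic and multi-index targets. These results give no superpolynomial bound for linear targets. Shamir [Sha19] does treat linear targets, with a running time exponential in the depth of a scalar linear network. Our depth is fixed.

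**Theory of Attention and Positional Encodings.** Hahn [Hah20] showed that a single token has small influence on a soft-attention network. Pasten et al. [PUJ+25] prove continuity results for compact positional encodings. Lee [Lee26] relates the length generalization of rotary transformers [SLP+21] to Diophantine properties of their frequencies. These are first-order estimates with polynomially small errors. An exponential lower bound needs cancellation to high order.

Our SGD analysis combines two known devices: the time-weighted potential of convex optimization [BG19] and the "improve or localize" principle [JNJ18].

## 3 Background: What a Training Lower Bound Must Explain

The model of [KLS+24] is
$$\frac1{\sqrt m}\sum_{r=1}^m a_r\big\langle \mathsf{softmax}(x_dw_rx),x\big\rangle .$$
It is symmetric in $x_1,\dots,x_{d-1}$, so it cannot tell one lag from another. Those authors attribute its failure to an alignment between the signs of $w_r$ and $a_r$, a mechanism that we do not use. They name rotary embeddings and weight decay among the possible cures.

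Rotary embeddings do remove the symmetry, and with them one attention layer can approximate every linear filter (Proposition 6.3). A lower bound for such a model must therefore follow the training algorithm. It must also allow features to be learned, because a kernel lower bound does not apply once the weights leave their initialization.

## 4 Preliminary: Problem Definition

Section 4.1 describes the data. Section 4.2 describes the transformer and its training.

### 4.1 Task and Data

**Definition 4.1 (Data).** The window $x\in\mathbb R^d$ has i.i.d. entries with mean $0$, variance $1$ and $\Pr[|x_j|>t]\le 2e^{-t^2/10}$. The label is
$$y=\gamma x_d+\langle\theta,x\rangle+\xi,\qquad \theta_d=0,\quad \gamma^2+\|\theta\|_2^2\le1,$$
where $\xi$ is independent of $x$, $\mathbb E\xi=0$ and $\mathbb E\xi^4\le3$. The excess risk of $f$ is
$$\mathsf{Ex}(f):=\mathbb E\big(f(x)-\gamma x_d-\langle\theta,x\rangle\big)^2 .$$

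We call $\theta$ the *filter* and $\gamma x_d$ the *last-value forecast*. The latter has excess risk $\|\theta\|_2^2$.

For Gaussian $x$ and $\xi=0$, this is the residual state space model of [KLS+24] with a companion transition matrix. Its features are $\mathcal P_k=e_k$ for $k\le d$ and $\mathcal P_{d+1}=\gamma e_d+\theta$. Their observation noise only rescales the problem and contributes to $\xi$. Proposition 5.3 also gives a stationary example.

### 4.2 Model and Training

**Model.** Fix frequencies $\omega\in\mathbb R^D$, and give position $j$ the code $p_j=j\omega$. Let $\mathsf e(p):=D^{-1/2}(\cos p_i,\sin p_i)_{i\le D}$. Let $U(p)$ be block diagonal, with each block equal to the identity or to the planar rotation by one coordinate of $p$. Normalization is
$$\mathsf N(z):=w\circ\frac{\Pi z}{\sqrt{c_1+c_2\,z^\top\Pi z}}+b,$$
where $\Pi$ is a fixed orthogonal projection and each occurrence has its own gain $w$ and bias $b$. This includes LayerNorm and RMSNorm.

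**Definition 4.2 (Transformer).** The initial states are $z_j=W_E\,(1,x_j,\mathsf e(p_j))$. Each of $\ell$ sublayers computes $v_j=\mathsf N(z_j)$ and adds one of the following to $z_j$.

- *Attention:* $\sum_h W_O^h\sum_k \mathsf{softmax}_k(\psi^h_{jk})\,W_V^hv_k$, with logits $\psi^h_{jk}=c_3\langle U(p_j)W_Q^hv_j,\,U(p_k)W_K^hv_k\rangle$ and fixed $c_3\in(0,1]$. The keys $k$ range over $[d]$, or over $[j]$ if the sublayer is causal.
- *MLP:* $W_2\,\sigma(W_1v_j+b_1)$, or the gated form $W_2(\sigma(W_1v_j+b_1)\circ W_3v_j)$.

The forecast is $f_W(x):=\langle a,(x_d,\mathsf N(z_d))\rangle$, where $z_d$ is the final state of the last token. The activation $\sigma$ is holomorphic on $|\mathrm{Im}\,z|<1$, with $\sigma(0)=0$ and $|\sigma'|\le10$ there.

GELU, SiLU and tanh qualify. The direct path from $x_d$ to the output gives the transformer the last-value shortcut of the residual linear model in [ZCZX23].

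Let $\|W\|_*$ be the largest of the following quantities:

- the operator norms of the matrices;
- the $\ell_\infty$ norms of the gains;
- the Euclidean norms of $a$ and of the biases;
- $(\sum_h\|W_V^h\|^2)^{1/2}$ and $(\sum_h\|W_O^h\|^2)^{1/2}$ in each sublayer.

This norm is at most the Euclidean norm $\|W\|_2$ of the parameter vector. Widths and numbers of heads are arbitrary.

**Training.** Let $L(W):=\frac12\mathbb E(f_W(x)-y)^2$. Online SGD sets $W(t+1)=W(t)-\eta_tG_t$, where $G_t$ is the average gradient on $n_t$ fresh samples. The value $n_t=\infty$ means the exact gradient. The readout $a$ is trained, and every other entry may be trained or frozen.

**Assumption 4.3.** Here $C_1$ and $C_0\ge40C_1$ are sufficiently large absolute integer constants.

- *Scale.* $R$ is an integer with $\max\{C_0,\log d\}\le R\le d^{1/(C_0D\ell^2)}$. We put $A:=R^{C_1\ell}$.
- *Architecture.* The constants $c_1,c_2$ lie in $[R^{-1/10},R^{1/10}]$. If some sublayer is causal, the inputs are quantized: $x_j$ takes finitely many values, each with probability at least $1/R$.
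- *Initialization.* $\|W(0)\|_*\le R^{1/10}$.
- *Schedule.* The schedule is deterministic, and for some $\alpha\in[0,2/3]$,
$$0\le\eta_t\le A^{-4}(t+1)^{-\alpha},\qquad n_t\ge(t+1)^{2-3\alpha}.$$

The main case is $R=\lfloor d^{1/(C_0D\ell^2)}\rfloor$. For large $d$, it admits every fixed network with every fixed initialization. Since $A^4\le d^{1/10}$, the schedules include single-sample SGD with $\eta_t=d^{-1/10}(t+1)^{-2/3}$ and exact gradient descent with constant step $d^{-1/10}$.

## 5 Training Stalls on Hidden Filters

Section 5.1 bounds what a transformer can see. Section 5.2 lists filters that it cannot see. Section 5.3 gives the main theorem. Assumption 4.3 is in force throughout.

### 5.1 Linear Response

Call a positive integer $s$ a *near-period* if $s\omega$ is within $2\pi A^{-5}$ of $2\pi\mathbb Z^D$ in the $\ell_\infty$ norm. Dirichlet's theorem gives one with $s\le A^{5D}\le d^{1/4}$. Write $(\nabla_sg)_j:=g_{j+s}-g_j$.

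**Lemma 5.1 (Smooth response).** Let $s\le d^{1/4}$ be a near-period, let $\|W\|_*\le R$, and put $g_j:=\mathbb E[x_jf_W(x)]$. If $1\le k\le R$, $j\ge\sqrt d$ and $j+ks<d$, then
$$|(\nabla_s^kg)_j|\le3R^{-k}.$$

*Proof sketch.* Use one complex parameter to deform the codes in $[j,j+ks]$ into exactly periodic ones. Under a causal mask, also scale down the attention paid to this block. The output is holomorphic on a disc of radius $4R^2$. By symmetry, the $m$-th Taylor coefficient of $g$ is a polynomial of degree at most $2m$ on each residue class modulo $s$. The operator $\nabla_s^k$ removes all coefficients with $2m<k$. See Appendix C. ∎

### 5.2 Hidden Filters

**Definition 5.2.** The *visibility* of $\theta$ is $\varepsilon(\theta):=\sup|\mathbb E[\langle\theta,x\rangle f_W(x)]|$. The supremum runs over all architectures allowed by Assumption 4.3 with the given $\ell$ and $\omega$, and over all $\|W\|_*\le R$. The filter is *hidden* if $\varepsilon(\theta)\le e^{-R}$.

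Let $\chi(u):=\exp(-1/((4u-1)(3-4u)))$ on $(1/4,3/4)$, and $\chi:=0$ elsewhere. The *seasonal filter* of frequency $\nu$ is
$$\theta^\nu_j:=d^{-1/2}\chi(j/d)\cos(\nu j).$$
It computes a tapered Fourier coefficient of the window, and it does not depend on the transformer.

**Proposition 5.3.** The following hold.

- **Part 1 (Sparse filters).** For $s,j,k$ as in Lemma 5.1, let $\theta_{j+is}$ be proportional to $(-1)^i\binom ki$ for $0\le i\le k$, with all other entries zero and $\|\theta\|_2\le1$. Then $\varepsilon(\theta)\le3R^{-k}$.
- **Part 2 (A large subspace).** There is a subspace of dimension at least $(1-2R^{-1/2})d$ whose unit ball consists of hidden filters.
- **Part 3 (Most frequencies).** For every $\omega$, and all $\nu\in[0,2\pi]$ outside a set of measure $O(R^{-1/2})$, the filter $\theta^\nu$ is hidden and $\|\theta^\nu\|_2=\Omega(1)$.
- **Part 4 (Calendar periods).** Let $\omega$ have algebraic entries, as the standard choice $\omega_i=10^{-4(i-1)/D}$ does. For each integer $P\ge2$ there is $c=c(\omega,\ell,P)>0$ such that, with $R=\lfloor d^c\rfloor$ and $d$ large, $\theta^{2\pi/P}$ is hidden and has norm $\Omega(1)$.
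- **Part 5 (Stationary series).** There is a stationary Gaussian moving-average process whose window $(x_1,\dots,x_d)$ and future value $y=x_{2d}$ satisfy Definition 4.1, with $\gamma=1/5$ and a hidden filter of norm $1/5-o(1)$.

The proof is in Appendix D.

### 5.3 The Lower Bound for SGD

Let $f_t:=f_{W(t)}$ and $\tau_t:=1+\sum_{u<t}\eta_u$.

**Theorem 5.4 (Main result).** Let $T$ be an integer with $1\le T\le\min\{e^R,1/\varepsilon(\theta)\}$. There is an event $\mathcal E$ of probability at least $1-O(R^{-1/2})$ with the following properties.

- **Part 1 (No learning).** On $\mathcal E$, for every $t\le T$,
$$\mathsf{Ex}(f_t)\ge\|\theta\|_2^2-2\varepsilon(\theta).$$
- **Part 2 (Collapse).** For every $t\le T$,
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\|f_t-\gamma x_d\|_{L^2}^2\big]\le O(\sqrt R/\tau_t).$$

In the main case, SGD thus stays at the last-value risk for $\exp(d^{\Omega(1/(D\ell^2))})$ steps on every hidden filter. On the filters with $k+1$ nonzero entries from Proposition 5.3, it does so for $d^{\Omega(k/(D\ell^2))}$ steps when $k\le R/\log R$.

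*Proof sketch.* While $\|W\|_*\le R$, the loss is within $\varepsilon(\theta)$ of a constant plus $\frac12\|f_W-\gamma x_d\|_{L^2}^2$. Linearity in the readout then bounds $\sum_t\tau_{t+1}\eta_t\|\nabla L\|_2^2$, although the hidden layers are nonconvex. By Cauchy–Schwarz, the squared distance travelled is at most this sum times $\log\tau_T$, plus a small noise term. This distance is too short to reach norm $R$. See Appendix E. ∎

## 6 Transformers Miss Turning Points That Linear Models Predict

We now compare the two models. The proofs are in Appendix F.

### 6.1 Sign-Inconsistent Samples

Following [KLS+24], we test on samples whose label and last observation have opposite signs.

**Corollary 6.1.** Let $x$ and $\xi$ be Gaussian, let $\theta$ be hidden, and let $\gamma$ and $\|\theta\|_2$ be bounded below by a positive constant. If $\tau_t\ge R$ and $t\le e^R$, then over training and a fresh test sample,
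$$\Pr[f_t(x)\,y<0\mid x_d\,y<0]\ge1-O(R^{-1/6}).$$

### 6.2 Linear Network

**Proposition 6.2.** Train $\langle w,x\rangle$ from $w=0$ by single-sample SGD with $\eta_t=(t+1)^{-2/3}/(2d)$. On every task in Definition 4.1, the expected excess risk is at most $3/d$ for all $t\ge(2d\log d)^3$.

This schedule satisfies Assumption 4.3. The two models are therefore separated under the same algorithm, both in steps and in samples.

### 6.3 Representation

**Proposition 6.3.** Let $\omega_1=1$, as in the standard choice, and let $\theta$ have $H$ nonzero entries. One attention sublayer with $H$ heads, width $H+2$ and $\|W\|_*\le d^{O(1)}$ attains $\mathsf{Ex}(f_W)\le1/d$, with or without a causal mask.

## 7 Discussion

### 7.1 Scope of the Lower Bound

The theorem is asymptotic in $d$, and its constants are too large for numerical predictions on current benchmarks. The hard filters are structured, and we do not claim that a random filter is exponentially hard.

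The proof does not cover ReLU, learned positional parameters, repeated passes over a finite sample, momentum, Adam, or small-batch SGD with a constant step. One conclusion holds for every optimizer: on a hidden filter, any allowed transformer with $\|W\|_*\le R$ has excess risk at least $\|\theta\|_2^2-2e^{-R}$. Regularization that keeps the weights in this ball therefore cannot help.

### 7.2 A Remedy: More Frequencies

A fixed number of rotary frequencies does not remove the obstruction. Logarithmically many do.

**Proposition 7.1.** Let $D\le\lceil\log_2d\rceil$, $q:=\lceil d^{1/D}\rceil$ and $\omega_i:=2\pi/q^i$. There is a one-sublayer transformer, initialized with $\|W(0)\|_*\le\sqrt D$, with the following property. On every task in Definition 4.1, exact gradient descent on the readout with step $\eta\le1/2$ reaches excess risk $1/d$ within
$$\eta^{-1}\exp\big(O(d^{1/D}\log d)\big)\ \text{steps}.$$

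For fixed $D$ and $\eta=d^{-1/10}$, this method satisfies Assumption 4.3. So for fixed depth, the best worst-case training time within that assumption is $\exp(d^{\Theta(1/D)})$.

For $D=\lceil\log_2d\rceil$ the upper bound is polynomial. Taking $R=\lceil\log^{10}d\rceil$ in Theorem 5.4 gives a superpolynomial lower bound whenever $D\le c\log d/(\ell^2\log\log d)$, for a small absolute constant $c$.

## 8 Conclusion

A transformer can represent a linear forecast and still need exponentially many SGD steps to learn it. Fixed positional frequencies make its response smooth along near-periods, and SGD grows the weights too slowly to break this smoothness. Extending the bound to adaptive optimizers, and removing the depth from its exponent, remain open.

## References

- [AB22] E. Abbe, E. Boix-Adserà. On the non-universality of deep learning: quantifying the cost of symmetry. arXiv:2208.03113.
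- [ACHM22] E. Abbe, E. Cornacchia, J. Hązła, C. Marquis. An initial alignment between neural network and target is needed for gradient descent to learn. ICML 2022.
- [And26] P. Andreoletti. Forecast collapse of transformer-based models under squared loss in financial time series. arXiv:2604.00064.
- [AS20] E. Abbe, C. Sandon. Poly-time universality and limitations of deep learning. arXiv:2001.02992.
- [BG19] N. Bansal, A. Gupta. Potential-function proofs for gradient methods. Theory of Computing, 2019.
- [BS26] D. Barzilai, O. Shamir. Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704.
- [CZLZ25] F. Cole, Y. Zhao, Y. Lu, T. Zhang. In-context learning of linear dynamical systems with transformers: approximation bounds and depth-separation. arXiv:2502.08136.
- [DT97] M. Drmota, R. Tichy. *Sequences, Discrepancies and Applications.* Springer, 1997.
- [Hah20] M. Hahn. Theoretical limitations of self-attention in neural sequence models. TACL, 2020.
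- [Her71] O. Herrmann. On the approximation problem in nonrecursive digital filter design. IEEE Trans. Circuit Theory, 1971.
- [JNJ18] C. Jin, P. Netrapalli, M. Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. COLT 2018.
- [KLS+24] Y. Ke, Y. Liang, Z. Shi, Z. Song, C. Yang. Curse of attention: a kernel-based perspective for why transformers fail to generalize on time series forecasting and beyond. arXiv:2412.06061.
- [Lee26] B. Lee. Testing rates for rotary transformers. arXiv:2612.44736.
- [Mah32] K. Mahler. Zur Approximation der Exponentialfunktion und des Logarithmus II. J. Reine Angew. Math., 1932.
- [PUJ+25] H. Pasten et al. Continuity and isolation lead to doubts or dilemmas in large language models. 2025.
- [Sha19] O. Shamir. Exponential convergence time of gradient descent for one-dimensional deep linear neural networks. COLT 2019.
- [SLP+21] J. Su et al. RoFormer: enhanced transformer with rotary position embedding. arXiv:2104.09864.
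- [SSS17] S. Shalev-Shwartz, O. Shamir, S. Shammah. Failures of gradient-based deep learning. ICML 2017.
- [VSP+17] A. Vaswani et al. Attention is all you need. NeurIPS 2017.
- [ZCZX23] A. Zeng, M. Chen, L. Zhang, Q. Xu. Are transformers effective for time series forecasting? AAAI 2023.
- [ZWGZ25] Y. Zhou, Y. Wang, S. Goel, A. R. Zhang. Why do transformers fail to forecast time series in-context? arXiv:2510.09776.

# Appendix

## A Notations and Facts

Unless stated otherwise, $C$ and $c$ denote positive absolute constants that may change between lines and do not depend on $C_0$ or $C_1$. Put $X:=1+\|x\|_\infty$. Definition 4.1 gives $\mathbb Ey^4\le C$ and $\mathbb EX^r\le C(\log d)^{r/2}$ for $r\le6$. Recall that $\log d\le R$ under Assumption 4.3.

**Fact A.1 (Dirichlet).** For $\beta\in\mathbb R^D$ and an integer $Q\ge1$, some integer $1\le s\le Q^D$ puts $s\beta$ within $1/Q$ of $\mathbb Z^D$ in the $\ell_\infty$ norm.

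**Fact A.2 (Mahler [Mah32]).** For each $n$ there are $c,C>0$, depending on $n$, such that $|\pi-\beta|\ge cH^{-C}$ for every algebraic $\beta$ of degree at most $n$ and height at most $H$.

**Fact A.3 (Erdős–Turán–Koksma; see [DT97]).** Let $\beta\in\mathbb R^r$, and suppose that $\mathrm{dist}(\langle n,\beta\rangle,\mathbb Z)\ge c\|n\|^{-C}$ for some $c,C>0$ and all nonzero $n\in\mathbb Z^r$. Then the points $k\beta \bmod 1$, $1\le k\le N$, have discrepancy $O(N^{-c'})$ for some $c'>0$.

## B Complex Perturbations

We extend the network in two ways. The codes $p_j$ become free variables. Each key $k$ also gets a multiplicity $\mu_k$, so that its attention weight is proportional to $\mu_ke^{\psi_{jk}}$. Inner products extend bilinearly to complex vectors.

Fix a real *base point* $(W,x,p,\mu)$ with $\|W\|_*\le R$, $\mu\ge0$ and $\mu_1>0$. A complex triple $(W',p',\mu')$ is a *perturbation of size $\epsilon$* if
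$$\|W'-W\|_*\le\epsilon/X,\qquad \max_j\|p_j'-p_j\|_\infty\le\epsilon,\qquad \sum_k|\mu_k'-\mu_k|e^{\psi_{jk}}\le\epsilon\sum_k\mu_ke^{\psi_{jk}}.$$
The last condition is required for every sublayer, head and query $j$. It uses the base logits and sums over the keys that $j$ sees.

**Lemma B.1.** The output is holomorphic near every perturbation of size at most $1/A$, and there it differs from the base output by at most $1$.

*Proof.* We check that each operation stays holomorphic, and moves by at most $R^C\delta$, when its arguments move by $\delta\le R^{-C}$.

*Codes and embedding.* We have $U(p+\Delta)=U(p)U(\Delta)$ and $\|U(\Delta)-I\|\le2\delta$. The same bound holds for the change in $\mathsf e$. The change in $W_E$ multiplies a vector of norm at most $3X$, which the factor $1/X$ compensates. The readout of $x_d$ is handled in the same way.

*Normalization.* Up to fixed factors, gain and bias, $\mathsf N$ is the map $u\mapsto u/\sqrt{1+u^\top u}$. For real $u$ and complex $\|\Delta\|_2\le1/8$,
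$$\Big|\frac{1+(u+\Delta)^\top(u+\Delta)}{1+u^\top u}-1\Big|\le2\|\Delta\|_2 .$$
So the principal square root is holomorphic, and the map moves by at most $C\|\Delta\|_2$, however large $u$ is. Also $\|\mathsf N\|_2\le R^2$ at the base point, so every matrix inside a sublayer acts on a vector of norm at most $R^C$.

*MLP.* Imaginary parts stay below $1$ because $\|\cdot\|_\infty\le\|\cdot\|_2$. There $\sigma$ is $10$-Lipschitz in $\ell_2$ and fixes $0$. For the gate, use $\|u\circ v\|_2\le\|u\|_2\|v\|_2$.

*Attention.* Suppose that the logits move by at most $\delta\le1/10$ and that the multiplicities have a perturbation of size $\delta$. The unnormalized weights then move in $\ell_1$ by at most $3\delta$ times their sum. The denominator is therefore nonzero, and the normalized weights move by at most $10\delta$ in $\ell_1$. Summing over heads costs $\sum_h\|W_O^h\|\|W_V^h\|\le R^2$, and changes in these matrices are bounded by the same Cauchy–Schwarz step.

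Let $\delta_l$ be the largest change in a state after $l$ sublayers. We obtain $\delta_0\le R^C\epsilon$ and $\delta_l\le R^C(\delta_{l-1}+\epsilon)$. For $\epsilon\le1/A$ and $C_1$ large, all the smallness conditions hold, and the output moves by at most $R^{C\ell}\epsilon\le1$. ∎

**Lemma B.2.** Put $\Lambda:=A^3$. If $\|W\|_*\le R$, then $\|\nabla^2L(W)\|\le\Lambda$, and the single-sample gradient has second moment at most $\Lambda$.

*Proof.* Apply Cauchy's estimate to Lemma B.1 along each Euclidean unit direction, on the disc of radius $1/(AX)$. This gives $\|\nabla f_W\|_2\le AX$ and $\|\nabla^2f_W\|\le2A^2X^2$. Also $|f_W|\le R^3X$. Both quantities in the statement are therefore at most $CA^2R^8\le A^3$. ∎

## C Linear Response: Proof of Lemma 5.1

Write $j_0$ for the starting position and let $I:=\{j_0,\dots,j_0+ks\}$, so that $d\notin I$. For $u\in I$, put
$$i(u):=\lfloor(u-j_0)/s\rfloor\le R,\qquad \bar p_u:=(u-i(u)s)\,\omega .$$
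The code $\bar p_u$ depends only on $u\bmod s$. Choose $\beta\equiv s\omega\pmod{2\pi}$ with $\|\beta\|_\infty\le2\pi A^{-5}$. The true code of $u$ is $\bar p_u+i(u)\beta$ modulo $2\pi$.

Deform the network by giving each $u\in I$ the code $\bar p_u+t_u\beta$. If some sublayer is causal, also treat $\mu_u$ for $u\in I$ as variables. All other multiplicities equal $1$. The base point has all variables equal to zero, and the true network has $t_u=i(u)$ and $\mu_u=1$. With $\Gamma:=4R^2$, let $\mathcal D$ be the polydisc $|t_u|\le\Gamma R$, $|\mu_u|\le\Gamma$.

### C.1 The Deformation Is Small

On $\mathcal D$ the codes move by at most $2\pi\Gamma RA^{-5}\le1/A$. Without a causal mask, this is all we need. In the causal case we must also show that the block $I$ would receive little attention, although logits may be as large as $R^C$.

**Lemma C.1.** In the causal case there is an event $\mathcal G$, determined by the tokens outside $I$, with $\Pr[\mathcal G^c]\le e^{-A^2/2}$. On $\mathcal G$, for all values of the tokens in $I$, every point of $\mathcal D$ is a perturbation of size at most $1/A$.

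*Proof.* Put $\epsilon:=A^{-2}$ and $M:=6RA^2$.

**Step 1: nested intervals.** We define $I=J_\ell\subset J_{\ell-1}\subset\dots\subset J_0$, all with the same right endpoint. Given $J_l$, apply Fact A.1 to $|J_l|\omega/2\pi$. This yields a near-period $s_l$ that is a multiple of $|J_l|$ and is at most $|J_l|A^{5D}$. Obtain $J_{l-1}$ by extending $J_l$ to the left by $Ms_l$ positions. Then
$$|J_0|\le2Rd^{1/4}A^{8D\ell}<\sqrt d,$$
so all these intervals lie in the window.

**Step 2: twins.** For $u\in J_l$, the $M$ positions $u-s_l,\dots,u-Ms_l$ lie in $J_{l-1}\setminus J_l$. These sets are disjoint for different $u\in J_l$, because $s_l\ge|J_l|$.

Let $\mathcal G$ be the event that, for all $l\in[\ell]$ and $u\in J_l$, every symbol occurs at least $M/(2R)$ times in this set. The Chernoff bound and a union bound give
$$\Pr[\mathcal G^c]\le\ell dR\,e^{-M/(8R)}\le e^{-A^2/2}.$$

Call two positions *twins* if they carry the same symbol and their base codes agree within $\epsilon$ modulo $2\pi$. Note that $2\pi(M+R)A^{-5}\le\epsilon$. So on $\mathcal G$, each $u\in J_l$ has its own set of at least $M/(2R)$ twins in $J_{l-1}\setminus J_l$.

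**Step 3: induction over sublayers.** Work at the base point. Let $\delta_l$ be the largest distance between the states of two twins in $J_l$ after $l$ sublayers. Then $\delta_0\le R\epsilon$. We prove $\delta_l\le R^C(\delta_{l-1}+\epsilon)$ by induction, using the estimates from the proof of Lemma B.1. For an MLP sublayer this is immediate.

Consider an attention sublayer $l$. For any query $j$, the logits of two twins in $J_{l-1}$ differ by at most $R^C(\delta_{l-1}+\epsilon)\le R^{C\ell}A^{-2}\le1$. Hence
$$\sum_{u\in J_l}e^{\psi_{ju}}\le\frac{2eR}{M}\sum_{u\in J_{l-1}\setminus J_l}e^{\psi_{ju}}\le\epsilon\sum_{u\in J_{l-1}\setminus J_l}e^{\psi_{ju}}.\tag{1}$$

A query that sees some key of $J_l$ sees all of $J_{l-1}\setminus J_l$, where the multiplicities equal $1$. Deleting the keys in $J_l$ thus changes its attention weights by at most $2\epsilon$ in $\ell_1$. After this deletion, all queries in $J_l$ see the same keys. For fixed keys, the update is $R^C$-Lipschitz in the state and code of the query. This proves the recursion.

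Finally, $I\subseteq J_l$ for every $l$. By (1), raising the multiplicities on $I$ from $0$ to modulus at most $\Gamma$ is a perturbation of size at most $\Gamma\epsilon\le1/A$. ∎

### C.2 Taylor Coefficients

Condition on the tokens outside $I$. In the causal case, assume that $\mathcal G$ holds. For $j\in I$, let $F_j$ be the conditional expectation of $x_j$ times the deformed output. By Lemma B.1, $F_j$ is holomorphic inside $\mathcal D$, and $|F_j-F_j(0)|\le\mathbb E|x_j|\le1$.

Substitute $t_u=\zeta\,i(u)$ and, in the causal case, $\mu_u=\zeta$. Write the result as $\sum_{m\ge0}c_m(j)\zeta^m$. The true network is at $\zeta=1$. Cauchy's estimate gives
$$|c_m(j)|\le\Gamma^{-m}\qquad(m\ge1).\tag{2}$$

Call a function on $I$ a *quasi-polynomial of degree $e$* if it agrees with a polynomial of degree at most $e$ on each residue class modulo $s$. Degrees add under products. The partial sums $\sum_{u<j}$ and $\sum_{u>j}$ over $I$ raise the degree by at most one.

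**Lemma C.2.** The function $c_m$ is a quasi-polynomial of degree $2m$.

*Proof.* Take a monomial $\prod_ut_u^{\alpha_u}\mu_u^{\kappa_u}$ of total degree $m$, with all $\kappa_u=0$ in the unmasked case. Let $S=\{u_1<\dots<u_r\}$ consist of $j$ and the positions that occur in the monomial, so $r\le m+1$. Define its *pattern* to be the list $(u_b\bmod s,\alpha_{u_b},\kappa_{u_b})_{b\le r}$ together with the rank of $j$ in $S$.

We claim that the coefficient of this monomial in $F_j$ depends only on its pattern. To compute the coefficient, we may set all variables outside $S$ to zero.

- *Unmasked case.* Two sets with the same pattern are related by a permutation of $I$ that preserves residues, and hence base codes. The output is invariant under permuting the (value, code) pairs in $I$, and the values are i.i.d.
- *Causal case.* Tokens in $I\setminus S$ have multiplicity zero, so they affect no other token. Every token outside $I$ lies before all of $S$ or after all of $S$. The output is therefore a function of the ordered list $(x_u,\bar p_u,t_u,\mu_u)_{u\in S}$ that does not depend on where $S$ lies in $I$. Again the values are i.i.d.

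It follows that $c_m(j)$ is a finite linear combination, with coefficients independent of $j$, of sums
$$\sum_{\substack{u_1<\dots<u_r\text{ in }I\\ u_{b_0}=j}}\ \prod_{b=1}^r\mathbf 1[u_b\equiv\rho_b \bmod s]\;i(u_b)^{\alpha_b}.$$
The $b$-th factor is a quasi-polynomial of degree $\alpha_b$. The sum is the product of the factor at $j$, a nested partial sum to the left of $j$, and a nested partial sum to the right of $j$. Its degree is at most $\sum_b\alpha_b+r-1\le2m$. ∎

### C.3 Completing the Proof

By Lemma C.2, $(\nabla_s^kc_m)(j_0)=0$ whenever $2m<k$. By (2), the $k$-th difference of the conditional response has absolute value at most
$$2^k\sum_{m\ge k/2}\Gamma^{-m}\le2^{k+1}\Gamma^{-k/2}=2R^{-k}.$$
Now average over the tokens outside $I$. In the causal case, Cauchy–Schwarz bounds the contribution of $\mathcal G^c$ by $2^kCR^4e^{-A^2/4}\le R^{-k}$. ∎

## D Hidden Filters: Proof of Proposition 5.3

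Fix a near-period $s\le d^{1/4}$. Let $g$ be the response of any transformer in Definition 5.2. We must bound $\langle\theta,g\rangle$.

**Proof of Part 1.** The constant of proportionality is at most $1$ in absolute value. Apply Lemma 5.1.

**Proof of Part 2.** Let $N:=\lfloor R^{3/2}\rfloor$. Suppose that $\phi$ is supported on $N$ consecutive terms of a progression of step $s$ in $[\sqrt d,d-1]$, and is orthogonal there to all polynomials of degree below $R$. Newton's formula for a sequence $G$ reads
$$G(i)=\sum_{k<R}\binom ik\nabla^kG(0)+\sum_{u=0}^{i-R}\binom{i-1-u}{R-1}\nabla^RG(u).$$
The weights in the second sum add up to $\binom iR$. Lemma 5.1 therefore gives
$$|\langle\phi,g\rangle|\le3\|\phi\|_1\binom NRR^{-R}\le3\|\phi\|_1(e/\sqrt R)^R.\tag{3}$$

Since $Ns\le\sqrt d$, we can cover all but $3\sqrt d$ positions by disjoint progressions of this kind. The direct sum of the corresponding spaces has dimension at least $(d-3\sqrt d)(1-R/N)\ge(1-2R^{-1/2})d$. A vector in its unit ball has $\ell_1$ norm at most $\sqrt d\le e^{R/2}$, so it is hidden by (3).

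**Proof of Part 3.** Put $w_j:=\chi(j/d)$. The standard bound $\|\chi^{(k)}\|_\infty\le(Ck^2)^k$ gives $|\nabla_s^kw|\le(Ck^2s/d)^k\le R^{-k}$ for $1\le k\le R$. Also $|w_j|\le1$ and $|g_j|\le\|f_W\|_{L^2}\le2R^3$.

All positions within $Rs$ of the support of $w$ lie in the range of Lemma 5.1. The Leibniz rule thus gives $|\nabla_s^R(wg)|\le2R^3(2/R)^R$. Summing by parts,
$$\sum_jw_jg_je^{\mathrm i\nu j}=(e^{-\mathrm i\nu s}-1)^{-R}\sum_j\nabla_s^R(wg)_j\,e^{\mathrm i\nu j}.$$
If $|e^{\mathrm i\nu s}-1|\ge R^{-1/2}$, we obtain
$$|\langle\theta^\nu,g\rangle|\le2\sqrt d\,R^3(2/\sqrt R)^R\le e^{-R}.$$
Abel summation gives $\|\theta^\nu\|_2^2=\frac12\int\chi^2+O(1/(d|\sin\nu|))$. The set where $|e^{\mathrm i\nu s}-1|$ or $|\sin\nu|$ is below $R^{-1/2}$ has measure $O(R^{-1/2})$.

**Proof of Part 4.** Constants here may depend on $\omega$ and $P$. It suffices to find a near-period $s\le d^{1/4}$ with $s\equiv1\pmod P$. Then $|e^{2\pi\mathrm is/P}-1|\ge4/P$, and the proof of Part 3 applies. For $P=2$, the squared norm of the filter tends to $\int\chi^2$.

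If $\omega=0$, take $s=1$. Otherwise let $\beta\in\mathbb R^r$ list a basis of the additive group generated by the entries of $\omega$. For nonzero $n\in\mathbb Z^r$, the number $\langle n,\beta\rangle$ is nonzero and algebraic, with bounded degree and height at most $C\|n\|^C$.

Let $m$ be the integer nearest to $P\langle n,\beta\rangle/2\pi$. If $m=0$, the height bound gives $|\langle n,\beta\rangle|\ge c\|n\|^{-C}$. If $m\ne0$, apply Fact A.2 to $P\langle n,\beta\rangle/(2m)$. Together the two cases show that $P\beta/2\pi$ satisfies the hypothesis of Fact A.3.

Hence some $k\le A^C$ puts $(1+kP)\beta/2\pi$ within $cA^{-5}$ of $\mathbb Z^r$, with $c$ small enough that $s=1+kP$ is a near-period. If $R$ is a small enough power of $d$, then $s\le d^{1/4}$.

**Proof of Part 5.** We use a maximally flat filter [Her71]. With $n:=\lfloor(N-1)/2\rfloor$, define
$$h(\nu):=\Pr\big[\mathrm{Bin}(n,\sin^2(\nu/2))\ge R\big]=\sum_{|i|\le n}h_ie^{\mathrm ii\nu}.$$
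This trigonometric polynomial is even, takes values in $[0,1]$, and vanishes to order $2R$ at $0$. So $(h_i)$ is orthogonal to polynomials of degree below $R$.

By Chebyshev's inequality, $1-h(\nu)\le2/R$ whenever $n\sin^2(\nu/2)\ge2R$. This condition fails only on a set of measure $O(R^{-1/4})$, so $\sum_ih_i^2=1-o(1)$.

Put $j_0:=\lfloor d/2\rfloor$ and $\theta_{j_0+is}:=h_i/5$, with all other entries zero. This filter is hidden by (3). Define an even sequence $\rho$ by $\rho(0)=1$, $\rho(d)=1/5$ and $\rho(2d-j)=\theta_j$ for $1\le j<d$, with all other values zero. Its Fourier series is
$$1+\tfrac25\cos(d\nu)+\tfrac25h(s\nu)\cos((2d-j_0)\nu)\ \ge\ \tfrac15 .$$
By the Fejér–Riesz theorem, $\rho$ is the autocovariance of a Gaussian moving-average process. Any $d$ consecutive values of this process are i.i.d. standard Gaussians. Gaussian regression gives $x_{2d}=x_d/5+\langle\theta,x\rangle+\xi$ with independent $\xi$ of variance at most $1$. ∎

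## E Training Dynamic: Proof of Theorem 5.4

### E.1 Decomposing the Loss

Write $\varepsilon:=\varepsilon(\theta)\le1$, $a^*:=(\gamma,0)$ and $r_W:=f_W-\gamma x_d$. For any hidden weights, $r_W$ is linear in $a-a^*$. Moreover
$$\mathsf{Ex}(f_W)=\|r_W\|_{L^2}^2-2\langle\theta,g\rangle+\|\theta\|_2^2.\tag{4}$$
So $V(W):=\frac12\|r_W\|_{L^2}^2-\langle\theta,g\rangle+\varepsilon$ differs from $L(W)$ by a constant. On the convex set $\mathcal B:=\{\|W\|_*\le R\}$ we have $|\langle\theta,g\rangle|\le\varepsilon$, and therefore
$$V\ge\tfrac12\|r_W\|_{L^2}^2,\qquad \langle\nabla_aV,a-a^*\rangle=\|r_W\|_{L^2}^2-\langle\theta,g\rangle\ge2V-3\varepsilon.\tag{5}$$

Gradients are taken in the trained entries. Write $V_t$ and $\nabla_t$ for $V$ and its gradient at $W(t)$. Let $t^*$ be the first time at which $\|W(t)\|_*>R-1$, and define
$$\Psi_t:=\mathbf 1[t<t^*]\Big(\tau_tV_t+\tfrac12\|a(t)-a^*\|_2^2\Big)\ge0 .$$
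At initialization, $\|a-a^*\|_2\le2R^{1/10}$ and $\|\mathsf N\|_2\le2R^{3/20}$. Hence $\Psi_0\le C\sqrt R$.

### E.2 One Step

Suppose $t<t^*$, and put
$$Y_t:=V_t-\eta_t\langle\nabla_t,G_t\rangle+\tfrac\Lambda2\eta_t^2\|G_t\|_2^2 .$$
If $W(t+1)\in\mathcal B$, then $V_{t+1}\le Y_t$ by Lemma B.2.

Even if the step leaves $\mathcal B$, we have $Y_t\ge0$. Indeed, $\|\nabla_t\|_2\le\Lambda$ puts $W(t)-\nabla_t/\Lambda$ in $\mathcal B$, so
$$Y_t\ge V_t-\frac{\|\nabla_t\|_2^2}{2\Lambda}\ge V\big(W(t)-\nabla_t/\Lambda\big)\ge0 .$$
In all cases, therefore, $\Psi_{t+1}\le\tau_{t+1}Y_t+\frac12\|a(t+1)-a^*\|_2^2$.

Given the past, $\mathbb E_tG_t=\nabla_t$ and $\mathbb E_t\|G_t\|_2^2\le\|\nabla_t\|_2^2+\Lambda/n_t$. Hence
$$
\begin{aligned}
\mathbb E_t\Psi_{t+1}&\le\Psi_t+\eta_tV_t-\eta_t(2V_t-3\varepsilon)-\tau_{t+1}\eta_t\|\nabla_t\|_2^2+\Lambda\tau_{t+1}\eta_t^2\big(\|\nabla_t\|_2^2+\Lambda/n_t\big)\\
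&\le\Psi_t-\tfrac12\tau_{t+1}\eta_t\|\nabla_t\|_2^2+3\varepsilon\eta_t+\Lambda^2\tau_{t+1}\eta_t^2/n_t .
\end{aligned}
$$
The first step uses (5) and $\tau_{t+1}=\tau_t+\eta_t\ge1$. The second uses $V_t\ge0$ and $\Lambda\eta_t\le1/2$.

The schedule gives $\tau_{t+1}\le4(t+1)^{1-\alpha}$, so
$$\Lambda^2\sum_{t<T}\frac{\tau_{t+1}\eta_t^2}{n_t}\le4A^{-2}\sum_{t<T}\frac1{t+1}\le8RA^{-2}\le1.\tag{6}$$
Also $3\varepsilon\sum_{t<T}\eta_t\le3\varepsilon T\le3$. Summing the one-step bound gives, for every $t\le T$,
$$\mathbb E\Psi_t+\tfrac12\,\mathbb E\sum_{u<t\wedge t^*}\tau_{u+1}\eta_u\|\nabla_u\|_2^2\le\Psi_0+4\le C\sqrt R.\tag{7}$$

### E.3 Bounding the Weights

Split the displacement into drift and noise:
$$W(0)-W(T\wedge t^*)=\sum_{u<T\wedge t^*}\eta_u\nabla_u+\sum_{u<T\wedge t^*}\eta_u(G_u-\nabla_u).$$
The second sum is a martingale, with second moment at most $\Lambda\sum_{u<T}\eta_u^2/n_u\le1$ by (6). For the first sum, note that
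$$\sum_{u<T}\frac{\eta_u}{\tau_{u+1}}\le\log\tau_T\le2R .$$
Cauchy–Schwarz and (7) then bound its second moment by $CR^{3/2}$.

If $t^*\le T$, the displacement has Euclidean norm at least $R-1-R^{1/10}\ge R/2$. Markov's inequality gives $\Pr[t^*\le T]\le CR^{-1/2}$.

Take $\mathcal E:=\{t^*>T\}$. Part 1 follows from (4). Part 2 follows from (7), because $\mathbf 1_{\mathcal E}\,\tau_t\|r_{W(t)}\|_{L^2}^2\le2\Psi_t$ by (5). ∎

## F Generalization and Constructions

### F.1 Proof of Corollary 6.1

The Gaussian pair $(x_d,y)$ has correlation at most $\sqrt{1-\|\theta\|_2^2}$, so $\Pr[x_dy<0]=\Omega(1)$. Put $r:=f_t-\gamma x_d$. If $x_dy<0$ and $f_t(x)y\ge0$, then $|r|\ge\gamma|x_d|$. For fixed weights and every $u>0$,
$$\Pr\big[|r|\ge\gamma|x_d|\big]\le u+\frac{\|r\|_{L^2}^2}{\gamma^2u^2}.$$
Take $u=R^{-1/6}$ and average over training on $\mathcal E$, using Part 2 of Theorem 5.4. Finally add $\Pr[\mathcal E^c]$. ∎

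### F.2 Proof of Proposition 6.2

Let $\Delta_t:=w(t)-\gamma e_d-\theta$, so that the excess risk is $\|\Delta_t\|_2^2$. We have $\mathbb E[\|x\|_2^2xx^\top]=(d-1+\mathbb Ex_1^4)I\preceq2dI$ and $\mathbb E\xi^2\le2$. Hence
$$\mathbb E\|\Delta_{t+1}\|_2^2\le(1-\eta_t)\,\mathbb E\|\Delta_t\|_2^2+2d\eta_t^2 .$$
Since $\|\Delta_0\|_2\le1$ and $\sum_{t\ge1}t^{-4/3}\le4$, we get $\mathbb E\|\Delta_t\|_2^2\le e^{-t^{1/3}/(2d)}+2/d$. ∎

### F.3 A Bank of Attention Heads

Given integer centers $j_1,\dots,j_H$ and $\lambda>0$, let $S_h$ be the probability vector on $[d]$ with
$$S_h(k)\ \propto\ \exp\Big(\lambda\sum_{i=1}^D\cos((k-j_h)\omega_i)\Big).$$

We realize these vectors by one attention sublayer with coordinates $-1,0,\dots,H$. Take $c_1=c_2=c_3=1$, $\Pi=I$ and unit gains. Embed $z_j=\epsilon x_je_0$. Give the first normalization the bias $e_{-1}$ and the final one the bias $0$.

Each head uses one rotation block per frequency. With $o:=(1,0,\dots,1,0)\in\mathbb R^{2D}$, set
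$$W_K^h=o\,e_{-1}^\top,\quad W_Q^h=\lambda U((j_h-d)\omega)\,o\,e_{-1}^\top,\quad W_V^h=H^{-1/2}e_0^\top,\quad W_O^h=H^{-1/2}e_h .$$
The last query sees all keys, with or without a causal mask, and its attention weights are $S_h$. Thus
$$z_d=\epsilon x_de_0+\frac1H\sum_he_h\sum_kS_h(k)\frac{\epsilon x_k}{\sqrt{1+\epsilon^2x_k^2}},\qquad \|z_d\|_2^2\le2\epsilon^2X^2 .$$
Given $\beta\in\mathbb R^H$, let the readout put weight $\gamma$ on $x_d$ and weight $H\beta_h/\epsilon$ on coordinate $h$. Using $|(1+u)^{-1/2}-1|\le u/2$ twice, we obtain
$$\Big|f_W(x)-\gamma x_d-\sum_h\beta_h\langle S_h,x\rangle\Big|\le2\|\beta\|_1\epsilon^2X^3.\tag{8}$$

### F.4 Proof of Proposition 6.3

Let the centers be the support of $\theta$, and put $\beta_h:=\theta_{j_h}$. Fact A.2 gives $1-\cos j\ge d^{-C}$ for $1\le j<d$. With $\lambda=d^{C+1}$, each $S_h$ is within $2de^{-d}$ of the point mass at $j_h$ in $\ell_1$. Now apply (8) with $\epsilon=d^{-2}$. ∎

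### F.5 Proof of Proposition 7.1

Put $H:=q^D\ge d$, $j_h:=h$, $\lambda:=1$ and $B:=(2q)^{qD}$. Then $H\le B$, $e^D\le B$ and $\log B=O(d^{1/D}\log d)$. Take $\epsilon:=B^{-3}$ and initialize the readout at zero. This network does not depend on the task, and its norm is $\sqrt D$.

The function $K(j):=\exp(\sum_i\cos(j\omega_i))$ has period $H$. All Fourier coefficients of $e^{\cos u}$ are nonnegative, and the $n$-th is at least $2^{-n}/n!$ for $n\ge0$. Every frequency modulo $H$ can be written as $\sum_in_iq^{D-i}$ with $0\le n_i<q$. So every Fourier coefficient of $K$ is at least $1/B$, and the circulant matrix $(K(j-h))_{j,h}$ has eigenvalues at least $H/B$.

Extend $\theta$ by zeros to length $H$. We can then solve $\theta_j=\sum_h\beta_h'K(j-h)$ with $\|\beta'\|_2\le B/H$. The normalizing constant of $S_h$ is at most $He^D$, so $\theta=\sum_h\beta_hS_h$ with $\|\beta\|_2\le B^2$. By (8), some readout $\bar a$ with $\|\bar a\|_2\le2B^6$ has excess risk at most $CB^{-6}\log^3d\le1/(2d)$.

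The loss is a convex quadratic in the readout, with Hessian of norm at most $2$. Gradient descent with $\eta\le1/2$ therefore satisfies $L(a(t))-L(\bar a)\le\|\bar a\|_2^2/(2\eta t)$. The excess risk is at most $1/d$ once $t\ge8B^{13}/\eta$. ∎
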